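# Spurious Local Minima under Hidden Factorial Structure: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Arnal et al. (2024) showed that hidden factorial structure can reduce the embedding dimension needed to represent a conditional distribution on $N$ tokens from about $N$ to $O(\log N)$. We show that this gain has no counterpart in the worst-case landscape of the population cross-entropy. With freely learned embeddings, all local minima are global once $d\ge N-1$. We prove that the noisy copy of $k=\log_2N$ bits has a spurious local minimum at $d=N-2$, for every fixed flip probability in $(0,1/2)$ and all large $k$. The same holds with high probability for products of many random additive-noise channels. With suitably chosen unequal noise levels, we obtain spurious minima at each dimension $d=2^m-2$, $7\le m\le k$, with excess loss $\Omega(1+\log(N/d))$. For these targets, this is the largest possible order among local minima with bounded embedding coordinates.

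## 1 Introduction

**Context and motivations.** Arnal et al. (2024) study conditional distributions whose inputs and outputs split into small unknown factors, each output factor depending on a few input factors. Their Theorem 1 represents such a distribution exactly with a softmax model of dimension $\bar\chi$, a quantity that can be logarithmic in the number of tokens. In their compression study, training on the population loss reaches nearly zero loss once $d\ge\bar\chi$.

It is natural to ask whether their theorem can be strengthened to explain this observation. Does the loss become free of spurious local minima at $d\ge\bar\chi$, or at some polynomial in $\bar\chi$? Does the structure at least improve on the dimension that suffices for arbitrary distributions?

**Contributions.** We answer these questions negatively. Let there be $N=2^k$ inputs and as many outputs. A standard argument rules out spurious minima for every positive target when $d\ge N-1$.

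1. We show that factorial structure does not lower this threshold even by one. For large $k$, a spurious minimum exists at $d=N-2$ when the output is a noisy copy of the input, although $d=k$ represents this target exactly. For suitable unequal noise levels, the minimum loses more than a fifth of the mutual information (Theorem 1).
2. We show that a spurious minimum at $d=N-2$ is typical among products of many additive-noise channels with Dirichlet noise laws (Theorem 2).
3. For each $d=2^m-2$ with $7\le m\le k$, we construct a noisy copy with a spurious minimum of loss $\Omega(1+\log(N/d))$ (Theorem 3). A general upper bound in terms of embedding norms matches it up to a constant (Proposition 4).

**Related works.** The limits of low-dimensional softmax layers are mostly studied as a question of representation (Yang et al., 2018; Zucchet et al., 2026). Godey and Artzi (2026) argue that the output layer also hampers training by compressing gradients.

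On the positive side, factorized convex problems are known to have no spurious minima at full width (Burer and Monteiro, 2005; Journée et al., 2010; Laurent and von Brecht, 2018). Zhu et al. (2021) prove such a result for the regularized cross-entropy with free features, when the dimension exceeds the number of classes.

The closest negative result is due to Zhang (2022). For a smooth, strongly convex function of a positive semidefinite matrix, with condition number $\kappa$ and a minimizer of rank $r^*$, he proves that any width above $(\kappa-1)^2r^*/4$ is safe. He also designs quadratic objectives with spurious second-order points at every width from $r^*$ up to one below the matrix size, with $\kappa$ growing with the width. Related counterexamples exist for semidefinite programs (Waldspurger and Waters, 2020; O'Carroll et al., 2022) and the matrix LASSO (McRae and Zhang, 2026). These constructions choose a cost matrix or a measurement operator. Here the loss is the usual cross-entropy, the target can be as simple as a binary symmetric channel, and in Theorem 1(ii) the condition number at the optimum stays bounded. We know of no earlier work that determines the threshold for factorial targets.

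## 2 Setting

Let $\mathcal X$ and $\mathcal Y$ have cardinalities $N$ and $M$. Throughout, $x$ is uniform on $\mathcal X$, the target $p(y|x)$ is positive, and logarithms are natural. For a conditional distribution $q$, we write $\mathbb E_q$ for expectation under the joint law $q(y|x)/N$. The loss is the excess cross-entropy
$$\mathcal L(q)=\mathbb E_p\Big[\log\frac{p(y|x)}{q(y|x)}\Big].$$

### 2.1 Models and Local Minima

Let $\mathcal M_d$ be the set of conditional distributions of the form
$$q(y|x)\propto\exp(u_y^\top e_x),\qquad e_x,u_y\in\mathbb R^d. \tag{1}$$
Let $\mathcal M_d^+\supseteq\mathcal M_d$ be the model in which a bias depending on $y$ may be added to the logits.

**Definition.** A *trap in dimension $d$* is a distribution $q\in\mathcal M_d$ that is a strict local minimizer of $\mathcal L$ on $\mathcal M_d^+$ and satisfies $\mathcal L(q)>\inf_{\mathcal M_d}\mathcal L$.

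**Remark 1 (Traps do not depend on the architecture).** Arnal et al. use the logits $u_y^\top F(e_x)$, where $F$ is a residual MLP. With learned embeddings, this network realizes exactly $\mathcal M_d$. Wherever the logits are continuous in the weights, any weights that realize a trap form a spurious local minimum. Our examples therefore apply at every depth and hidden width of $F$, with or without an output bias.

### 2.2 Factorial Targets

The Factorization Hypothesis of Arnal et al. asks that, after unknown relabelings $\mathcal X\cong\prod_i\mathcal X_i$ and $\mathcal Y\cong\prod_j\mathcal Y_j$,
$$p(y|x)=\prod_j p(y_j|\mathrm{pa}_j),$$
where $\mathrm{pa}_j$ is a subset of the coordinates of $x$ that takes $|\mathrm{pa}_j|$ joint values. Their approximation complexity $\bar\chi(p)$ is the minimum of $\sum_j\min\{|\mathrm{pa}_j|,|\mathcal Y_j|\}$ over such factorizations.

Relabeling tokens only permutes the embeddings, so we may work in the hidden coordinates. We take $\mathcal X=\mathcal Y=\{\pm1\}^k$ and write $xy$ for the coordinatewise product. A law $\mu$ on $\{\pm1\}^k$ defines the additive-noise channel
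$$p_\mu(y|x)=\mu(xy).$$

**Example 1 (Noisy copy).** The noisy copy with strengths $\beta_1,\dots,\beta_k>0$ is
$$p(y|x)\propto\exp\Big(\sum_{j}\beta_jx_jy_j\Big).$$
It flips bit $j$ with probability $1/(1+e^{2\beta_j})$. All factors are binary and each output factor has one parent. Thus $\bar\chi(p)\le2k$, and in fact $p\in\mathcal M_k$.

**Example 2 (Random additive noise).** Split $k=r\ell$ bits into $\ell$ factors of $r$ bits. Draw independent laws $\mu_1,\dots,\mu_\ell$ on $\{\pm1\}^r$ from the Dirichlet distribution with parameter $(\alpha,\dots,\alpha)$, and let $p=p_{\mu_1\otimes\cdots\otimes\mu_\ell}$. Then $\bar\chi(p)\le2^r\ell$. Unlike in the experiments of Arnal et al., the rows of each table are translates of a single Dirichlet draw.

## 3 Theoretical Analysis

All proofs are in the Theory Supplement.

### 3.1 The Dimension Threshold

**Theorem 1.** *Let $N=M=2^k$ with $k\ge2$.*

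*(i) Let $p$ be the noisy copy in which every bit is flipped with probability $\delta\in(0,1/2)$. There is a trap in dimension $N-2$ whenever*
$$(2-2\delta)^k>\frac{8(1-\delta)^3}{\delta(1-2\delta)\log\frac{1-\delta}{\delta}}. \tag{2}$$

*(ii) Let $p$ be the noisy copy with $\beta_1=1$ and $\beta_2=\dots=\beta_k=3/(k-1)$. For all large $k$, there is a trap $q$ in dimension $N-2$ with $\mathcal L(q)\ge1/15$, while the mutual information of $x$ and $y$ under $p$ is less than $1/3$.*

For fixed $\delta$, condition (2) holds for all large $k$. For $\delta=0.1$ it holds from $k=6$ on. By Proposition 4(i) below, no target has a trap in any dimension $d\ge N-1$. The worst-case threshold is therefore exactly $N-1$, with or without the Factorization Hypothesis.

The trap in part (i) has a loss that is exponentially small in $k$. Part (ii) removes this weakness. Moreover, its probabilities are all within a factor $e^8$ of one another. At the optimum, the Hessian of the loss in the centered logits therefore has condition number at most $e^8$. For the softmax loss, good conditioning at the optimum thus cannot play the role that global conditioning plays in Zhang's theorem.

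The existence of a trap at $N-2$ requires no tuning of the noise.

**Theorem 2.** *Fix $r\ge1$ and $\alpha>0$. With probability $1-O(1/\ell)$ as $\ell\to\infty$, the target of Example 2 has a trap in dimension $N-2$, where $N=2^{r\ell}$.*

### 3.2 The Loss at a Local Minimum

Traps also occur far below the vocabulary size, and there they can miss almost all of the information.

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $7\le m\le k$ and $d=2^m-2$. There is a noisy copy of $k$ bits, with strengths depending on $m$ and all at most $1$, that has a trap $q$ in dimension $d$ such that:*

1. *$\mathcal L(q)\ge c\,(1+k-m)$;*
2. *the loss of the uniform predictor is less than $\mathcal L(q)+5$;*
3. *$q$ is realized in (1) by embeddings whose coordinates all have modulus in $[1/2,3/2]$.*

For instance, when $k$ is large we can choose $m$ so that $k^{10}\le d\le3k^{10}$. The dimension then exceeds $\bar\chi(p)$ by a large polynomial factor, and the global minimum is zero. Yet the trap captures less than $5$ nats out of a mutual information of order $\log N$.

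To state the converse, let $\gamma(p)$ be the infimum of $\sum_i\gamma_i$ over finite decompositions
$$\log p(y|x)=c(x)+\sum_i\gamma_i\,a_i(x)b_i(y),\qquad\gamma_i\ge0,\quad|a_i|,|b_i|\le1. \tag{3}$$
A noisy copy has $\gamma(p)\le\sum_j\beta_j$. More generally, suppose that the tables of a factorization attaining $\bar\chi(p)$ have entries at least $\tau$. Expanding each log-table along its shorter side gives $\gamma(p)\le\bar\chi(p)\log(1/\tau)$.

**Proposition 4.** *Let $p$ be any positive target. Let $(e,u)$ be a local minimum of the loss in the parameterization (1), and let $q$ be its distribution.*

*(i) If $d\ge\min\{N,M-1\}$, then $q=p$.*

*(ii) For every $d\ge1$,*
$$\mathcal L(q)\le\frac{2\gamma(p)}{d}\,\max_x\|e_x\|\,\max_y\|u_y\|.$$

Part (i) is the standard full-width argument. Part (ii) adapts the averaging argument that Mei et al. (2017) used for semidefinite programs.

For the targets of Theorem 3, we have $\gamma(p)\le6(1+k-m)$. Hence every local minimum of (1) with coordinates of modulus at most $3/2$ has loss at most $27(1+k-m)$. Theorem 3 and Proposition 4(ii) thus match up to a universal constant.

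### 3.3 The Construction

The three theorems follow from one criterion. On $\{\pm1\}^m$, write $z^S=\prod_{j\in S}z_j$ and $\hat h(S)=2^{-m}\sum_zh(z)z^S$.

Let $m\ge2$ and $n=2^m$. Let $\mu$ be a positive law on $\{\pm1\}^m$ and put $f=\log\mu$. Choose a nonempty set $B\subseteq[m]$ with $b:=|\hat f(B)|>0$, and set
$$\psi(z)=\operatorname{sign}(\hat f(B))\,z^B,\qquad\mathcal S=\{S\subseteq[m]:S\ne\emptyset,\ S\ne B\}.$$
Assume that $\mu$ has a unique minimizer $z_*$ on $\{\psi=1\}$, and let $\mu_*=\mu(z_*)$. Define
$$g=\min_{S\in\mathcal S}\big(b-z_*^S\hat f(S)\big),\qquad
\sigma=\frac1n\sum_{z\ne z_*}\frac{\mu_*}{\mu(z)-\mu_*\mathbf 1\{\psi(z)=1\}}.$$

**Proposition 5.** *If $g>4\sigma$, there is $t\in(0,\mu_*)$ such that the positive law $\nu=\mu-t\psi$ has the following properties.*

*(a) The Fourier coefficients $\theta_S$ of $\log\nu$ satisfy $\theta_B=0$. For $S\in\mathcal S$, the number $\lambda_S=-z_*^S\theta_S$ is within $2\sigma$ of $b-z_*^S\hat f(S)$.*

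*(b) $n\mu_*(b-\sigma-1/n)\le\mathrm{KL}(\mu\|\nu)\le n\mu_*b$.*

*(c) Let $k\ge m$, and let $\pi_\rho$ be the law of $k-m$ independent signs of mean $\rho\in[0,1)$. Suppose that*
$$\rho\sum_{S\subseteq[m]}|\mathbb E_\mu z^S|\le n\mu_*/2. \tag{4}$$
*For the target $p_{\mu\otimes\pi_\rho}$, the distribution $p_{\nu\otimes\pi_0}$ belongs to $\mathcal M_{n-2}$ and is a strict local minimizer of $\mathcal L$ on $\mathcal M_{n-2}^+$. When $k=m$, take $\rho=0$.*

**Remark 2 (Where the dimensions go).** Take $k=m$. For each input $x$, the trap lowers the logit of the single output $xz_*$ by about $nb$. This spike has all its Fourier coefficients of the same modulus, so it occupies every available dimension. Its depth is exactly what cancels the coefficient of $B$, which brings the rank down to $n-2$. The error $\nu-\mu$ lies entirely in this missing direction, so the gradient vanishes. The main work is to prove that the point is not a saddle.

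## 4 Discussion

Factorial structure can reduce the dimension needed for representation exponentially, but it leaves the worst-case threshold for spurious minima unchanged. An explanation of the compression study of Arnal et al. must therefore use more than the Factorization Hypothesis and the inequality $d\ge\bar\chi$. It could use the initialization, the optimizer, or finer properties of the sampled tables.

Traps are stable in two senses. On a small sphere around a trap in $\mathcal M_d^+$, the loss is bounded below by a value strictly larger than at the center. A continuous descent path that starts close enough cannot cross this sphere, so gradient flow fails on a nonempty open set of initial weights. The same barrier survives small perturbations of $p$, so spurious minima do not require exact translation invariance.

We do not show that these basins have substantial probability under standard initialization. Our constructions cover the dimensions $2^m-2$ rather than every dimension, and the constant in Theorem 3 is very small and not optimized. Whether Theorem 2 extends to tables with independent rows remains open.

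## A Theory Supplement

### Proof of Proposition 5

**Step 1: the law $\nu$.** For $0\le t<\mu_*$, the function $\mu-t\psi$ is a positive probability law. The continuous map
$$t\mapsto\sum_z\psi(z)\log(\mu(z)-t\psi(z))$$
equals $nb>0$ at $t=0$. It tends to $-\infty$ as $t\uparrow\mu_*$, because the term at $z_*$ does and the others stay bounded. Let $t$ be a zero of this map. Then $\theta_B=0$.

For $z\ne z_*$, both $\mu(z)$ and $\nu(z)$ are at least $\mu(z)-\mu_*\mathbf 1\{\psi(z)=1\}$. Also $|\log(\nu/\mu)|\le t/\min\{\mu,\nu\}$. Hence
$$\frac1n\sum_{z\ne z_*}\Big|\log\frac{\nu(z)}{\mu(z)}\Big|\le\sigma,\qquad\sum_{z\ne z_*}\frac1{\nu(z)}\le\frac{n\sigma}{\mu_*}. \tag{5}$$
Put $D=\log(\mu_*/\nu(z_*))$. The first bound gives, for every $S$,
$$\big|\theta_S-\hat f(S)+z_*^SD/n\big|\le\sigma.$$
Since $z_*^B\hat f(B)=b$, the case $S=B$ yields $|D/n-b|\le\sigma$. The cases $S\in\mathcal S$ then give (a). In particular,
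$$\lambda:=\min_{S\in\mathcal S}\lambda_S\ge g-2\sigma>2\sigma. \tag{6}$$

For (b), write $\mathrm{KL}(\mu\|\nu)=\sum_z(\mu\log(\mu/\nu)-\mu+\nu)$. All terms are nonnegative, and the term at $z_*$ is at least $\mu_*(D-1)$. This gives the lower bound. For the upper bound, $\theta_B=0$ implies
$$\mathrm{KL}(\mu\|\nu)\le\sum_z(\mu-\nu)(\log\mu-\log\nu)=tnb.$$

Let $q^*=p_{\nu\otimes\pi_0}$, and define embeddings in dimension $d=|\mathcal S|=n-2$ by
$$e_x=\big(\sqrt{\lambda_S}\,x^S\big)_{S\in\mathcal S},\qquad u_y=\big(-z_*^S\sqrt{\lambda_S}\,y^S\big)_{S\in\mathcal S}. \tag{7}$$
Then $u_y^\top e_x=\sum_{S\in\mathcal S}\theta_S(xy)^S$, which equals $\log q^*(y|x)$ up to a constant. So $q^*\in\mathcal M_d$.

**Step 2: a variance inequality.** The mass $\nu(z_*)$ can be extremely small, so $\operatorname{Var}_\nu$ gives little control over a single Fourier coefficient. It does control certain differences. For every $h:\{\pm1\}^m\to\mathbb R$ and $S\in\mathcal S$,
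$$\big(z_*^S\hat h(S)-z_*^B\hat h(B)\big)^2\le\frac{4\sigma}{n\mu_*}\operatorname{Var}_\nu(h). \tag{8}$$
Indeed, neither side changes when a constant is added to $h$, so assume $\mathbb E_\nu h=0$. The difference on the left equals
$$\frac1n\sum_zh(z)\big((zz_*)^S-(zz_*)^B\big).$$
The bracket vanishes at $z=z_*$ and has modulus at most $2$ elsewhere. By Cauchy–Schwarz, the square of this sum is at most $4n^{-2}\,\mathbb E_\nu[h^2]\sum_{z\ne z_*}1/\nu(z)$. Now apply (5).

**Step 3: expansion of the loss on the model.** Every positive conditional distribution on $\{\pm1\}^k$ has a unique expression
$$q(y|x)\propto\exp\Big(\sum_{S\subseteq[k]}\ \sum_{\emptyset\ne T\subseteq[k]}W_{S,T}\,x^Sy^T\Big).$$
The map $q\mapsto W$ is a homeomorphism, and $\mathcal L$ is smooth in $W$. If $q\in\mathcal M_d^+$, then $W_{S,T}=\hat e(S)^\top\hat u(T)$ for nonempty $S$ and $T$, so this submatrix has rank at most $d$. The matrix $W^*$ of $q^*$ has entries $W^*_{S,S}=\theta_S\ne0$ for $S\in\mathcal S$, and is zero elsewhere.

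Let $\mathcal R$ be the family of nonempty subsets of $[k]$ outside $\mathcal S$. For $q\in\mathcal M_d^+$ near $q^*$, the $d\times d$ block $W_{\mathcal S\mathcal S}$ is invertible. The rank constraint then forces
$$W_{\mathcal R\mathcal R}=W_{\mathcal R\mathcal S}W_{\mathcal S\mathcal S}^{-1}W_{\mathcal S\mathcal R}.$$
Let $\Delta$ be $W-W^*$ with its $\mathcal R\times\mathcal R$ block replaced by zero. Then $\Delta=0$ only if $q=q^*$. Moreover, $W_{\mathcal R\mathcal R}=O(\|\Delta\|^2)$, and for $R\in\mathcal R$,
$$W_{R,R}=\sum_{S\in\mathcal S}\frac{\Delta_{R,S}\Delta_{S,R}}{\theta_S}+O(\|\Delta\|^3). \tag{9}$$

Under both $p$ and $q^*$, the noise $z=xy$ is independent of $x$, and $x^Sy^T=x^{S\triangle T}z^T$. Therefore
$$\frac{\partial\mathcal L}{\partial W_{S,T}}(W^*)=(\mathbb E_{q^*}-\mathbb E_p)[x^Sy^T]=\mathbf 1\{S=T\}\,\varepsilon_T,$$
where $\varepsilon_T=(\mathbb E_{\nu\otimes\pi_0}-\mathbb E_{\mu\otimes\pi_\rho})[z^T]$. Explicitly,
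$$\varepsilon_T=\begin{cases}0&\text{if }T\in\mathcal S,\\-tn\,z_*^B&\text{if }T=B,\\-\rho^{|T\setminus[m]|}\,\mathbb E_\mu z^{T\cap[m]}&\text{if }T\not\subseteq[m].\end{cases} \tag{10}$$

For $A\subseteq[k]$, define
$$h_A(z)=\sum_{T\ne\emptyset}\Delta_{T\triangle A,\,T}\,z^T.$$
The change of logits encoded by $\Delta$ is $\sum_Ax^Ah_A(z)$. The Hessian of $\mathcal L$ in this direction is the average over $x$ of the variance of that change under $q^*(\cdot|x)$. By orthogonality of the $x^A$, it equals $\sum_A\operatorname{Var}(h_A)$, where variances without a subscript are taken under $\nu\otimes\pi_0$.

For $A=R\triangle S$ we have $\Delta_{R,S}=\hat h_A(S)$ and $\Delta_{S,R}=\hat h_A(R)$. Taylor's formula, with (9) and (10), now gives
$$\mathcal L(q)-\mathcal L(q^*)=\frac12\sum_{A\subseteq[k]}\big(\operatorname{Var}(h_A)+C_A\big)+O(\|\Delta\|^3), \tag{11}$$
where
$$C_A=2\sum_{S\in\mathcal S:\ S\triangle A\in\mathcal R}\frac{\varepsilon_{S\triangle A}}{\theta_S}\,\hat h_A(S)\,\hat h_A(S\triangle A).$$

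**Step 4: positivity.** We claim that for every $A$,
$$C_A\ge-\frac{2\sigma}{\lambda}\operatorname{Var}(h_A). \tag{12}$$
Write $h=h_A$. By the definition of $\Delta$, the coefficient $\hat h(T)$ vanishes unless $T\in\mathcal S$ or $T\triangle A\in\mathcal S\cup\{\emptyset\}$.

*Case $A\subseteq[m]$.* Here $h$ depends only on the first $m$ coordinates. The only element of $\mathcal R$ contained in $[m]$ is $B$, so $C_A=0$ unless $S:=A\triangle B$ lies in $\mathcal S$. In that case, (10) and $\theta_S=-z_*^S\lambda_S$ give
$$C_A=\frac{2tn}{\lambda_S}\big(z_*^S\hat h(S)\big)\big(z_*^B\hat h(B)\big).$$
Using $vw\ge-(v-w)^2/4$, then (8) and $t<\mu_*$, we get
$$C_A\ge-\frac{tn}{2\lambda_S}\cdot\frac{4\sigma}{n\mu_*}\operatorname{Var}(h)\ge-\frac{2\sigma}{\lambda}\operatorname{Var}(h).$$

*Case $A\not\subseteq[m]$.* Here $h=h_1+z^Ah_2$, where $h_1$ and $h_2$ depend on the first $m$ coordinates and have Fourier support in $\mathcal S\cup\{\emptyset\}$. Given those coordinates, $z^A$ has mean zero. Hence
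$$\operatorname{Var}(h)=\operatorname{Var}_\nu(h_1)+\mathbb E_\nu[h_2^2]\ge2\sqrt{\operatorname{Var}_\nu(h_1)\operatorname{Var}_\nu(h_2)}.$$
For $S\in\mathcal S$ we have $\hat h(S)=\hat h_1(S)$ and $\hat h(S\triangle A)=\hat h_2(S)$. Since $\hat h_1(B)=\hat h_2(B)=0$, inequality (8) yields
$$|\hat h_1(S)\hat h_2(S)|\le\frac{2\sigma}{n\mu_*}\operatorname{Var}(h).$$
By (10) and (4), $\sum_{S\in\mathcal S}|\varepsilon_{S\triangle A}|\le n\mu_*/2$. Therefore
$$|C_A|\le\frac2\lambda\cdot\frac{n\mu_*}2\cdot\frac{2\sigma}{n\mu_*}\operatorname{Var}(h)=\frac{2\sigma}{\lambda}\operatorname{Var}(h).$$

This proves (12). Finally, $\sum_A\operatorname{Var}(h_A)$ is a positive definite form in $\Delta$: the law $\nu\otimes\pi_0$ is positive, no $h_A$ has a constant Fourier term, and the $h_A$ determine $\Delta$. By (6), (11) and (12), $\mathcal L(q)>\mathcal L(q^*)$ for all $q\ne q^*$ in a neighborhood of $q^*$ in $\mathcal M_d^+$. ∎

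### Specialization to Noisy Copies

Let $\mu(z)\propto\exp(\sum_{j\le m}\beta_jz_j)$ with all $\beta_j>0$, and take $B=\{1\}$. Then $b=\beta_1$ and $z_*=(+1,-1,\dots,-1)$. The quantity $b-z_*^S\hat f(S)$ equals $\beta_1+\beta_j$ for $S=\{j\}$ with $j\ge2$, and equals $\beta_1$ for $|S|\ge2$. Thus $g=\beta_1$.

Let $z_2,\dots,z_m$ be uniform signs, and set $w=\exp\big(2\sum_{j\ge2:\,z_j=1}\beta_j\big)$. The ratio $\mu(z)/\mu_*$ is $w$ if $z_1=1$ and $e^{-2\beta_1}w$ otherwise. So
$$\sigma=\frac12\,\mathbb E\Big[\frac{\mathbf 1\{w>1\}}{w-1}+\frac{e^{2\beta_1}}{w}\Big], \tag{13}$$
where the first fraction is read as zero when $w=1$.

Also $\sum_S|\mathbb E_\mu z^S|=\prod_j(1+\tanh\beta_j)=n\max\mu$. Condition (4) therefore becomes
$$\rho\le\frac{\mu_*}{2\max\mu}=\frac12\exp\Big(-2\sum_{j=2}^m\beta_j\Big). \tag{14}$$

Any local minimizer supplied by Proposition 5 in this setting is a trap. Indeed, $p_{\mu\otimes\pi_0}$ lies in $\mathcal M_m\subseteq\mathcal M_{n-2}$, and its loss is smaller by $\mathrm{KL}(\mu\|\nu)>0$.

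### Proof of Theorem 1

Take $m=k$.

(i) Put $a=(1-\delta)/\delta$, so that every $\beta_j$ equals $\frac12\log a$. If $w>1$ then $w\ge a$, and so $\frac1{w-1}\le\frac{a}{a-1}\cdot\frac1w$. Furthermore,
$$\mathbb E[1/w]=\Big(\frac{1+1/a}2\Big)^{k-1}=(2-2\delta)^{1-k}.$$
By (13),
$$\sigma\le\frac{a^2}{2(a-1)}(2-2\delta)^{1-k}=\frac{(1-\delta)^3}{\delta(1-2\delta)}(2-2\delta)^{-k}.$$
Condition (2) gives $4\sigma<\beta_1=g$, so Proposition 5 applies. By its part (b), the loss of the trap is at most $2\beta_1(2\delta)^{k-1}$.

(ii) Let $s=k-1$. Then $w=e^{6J/s}$ with $J\sim\mathrm{Bin}(s,1/2)$, so $w\to e^3$ in probability. The integrand in (13) is uniformly bounded on $\{J\ge s/4\}$. It is $O(s)$ on the complement, which has probability at most $e^{-s/8}$ by Hoeffding's inequality. Hence
$$\sigma\to\frac12\Big(\frac1{e^3-1}+\frac1e\Big)<0.211.$$
Since $g=1$, Proposition 5 applies for large $k$. We also have
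$$n\mu_*=(1+\tanh1)\big(1-\tanh(3/s)\big)^s\to(1+\tanh1)e^{-3}>0.087.$$
By part (b), the lower limit of the loss is at least $0.087\times0.789>1/15$.

The mutual information is $\sum_j(\beta_j\tanh\beta_j-\log\cosh\beta_j)$. The first term is less than $0.33$, and the others sum to at most $9/s$. ∎

### Proof of Theorem 2

We apply Proposition 5 with $m=k=r\ell$. Constants may depend on $r$ and $\alpha$.

Write $\mu_j(v)=\Gamma_{j,v}/\sum_{v'}\Gamma_{j,v'}$, where the $\Gamma_{j,v}$ are independent Gamma variables of shape $\alpha$. The variables $\log\Gamma_{j,v}$ have a bounded density and finite moments of all orders. The nonconstant Fourier coefficients of $f=\log\mu$ vanish except on subsets of a single factor, where they equal
$$\xi_{j,S}=2^{-r}\sum_vv^S\log\Gamma_{j,v},\qquad\emptyset\ne S\subseteq[r].$$
Let $V_j=2^{-r}\sum_v(\min\mu_j)/\mu_j(v)$. These variables are i.i.d., take values in $[2^{-r},1]$, and have mean $\eta<1$.

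Each of the following events has probability $1-O(1/\ell)$.

1. Every $\xi_{j,S}$, every sum or difference of two of them with distinct indices, and every $\log\Gamma_{j,v}-\log\Gamma_{j,v'}$ with $v\ne v'$ has modulus at least $\ell^{-3}$. Indeed, there are $O(\ell^2)$ such variables. Each is a linear combination of the $\log\Gamma_{j,v}$ with some coefficient of modulus at least $2^{-r}$, and so has density $O(1)$.
2. All $|\log\Gamma_{j,v}|$ are at most $\sqrt\ell$. This follows from the fourth moment and a union bound.
3. $\prod_jV_j\le\ell\eta^\ell$. This is Markov's inequality.

Assume all three. Let $B$ index the nonconstant coefficient of largest modulus, and let $j_0$ be its factor. By the first event, $g\ge\ell^{-3}$.

The same event shows that $z_*$ is unique: it minimizes $\mu_{j_0}$ on $\{\psi=1\}$, and it minimizes every other $\mu_j$ without constraint. Every other $z$ with $\psi(z)=1$ satisfies $\mu(z)\ge e^{\ell^{-3}}\mu_*$. Since $1/(1-e^{-u})\le1+1/u$ for $u>0$, we obtain
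$$\sigma\le(1+\ell^3)\,\frac1n\sum_z\frac{\mu_*}{\mu(z)}.$$
The average on the right is a product over the factors. Factor $j\ne j_0$ contributes $V_j$, and factor $j_0$ contributes at most $e^{2\sqrt\ell}$ by the second event. Using $V_{j_0}\ge2^{-r}$ and the third event,
$$\sigma\le(1+\ell^3)\,e^{2\sqrt\ell}\,2^r\ell\,\eta^\ell.$$
This is less than $\ell^{-3}/4$ for large $\ell$. Proposition 5 then gives a strict local minimizer different from $p$. It is a trap, because $p\in\mathcal M_{2^r\ell}\subseteq\mathcal M_{N-2}$ for large $\ell$. ∎

### Proof of Theorem 3

Let $s=m-1\ge6$ and $\rho=e^{-10}/2$. Choose
$$\beta_1=\tfrac12,\qquad\beta_2=\dots=\beta_m=5/s,\qquad\tanh\beta_j=\rho\quad(j>m).$$
All strengths are at most $1$, their sum is at most $6(1+k-m)$, and (14) holds. We apply Proposition 5 to the first $m$ bits.

Here $w=e^{10J/s}$ with $J\sim\mathrm{Bin}(s,1/2)$. By the power mean inequality, $\mathbb E[1/w]=\big((1+e^{-10/s})/2\big)^s$ decreases with $s$. Its value at $s=6$ is less than $0.0442$. For $J\ge1$,
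$$\frac1{w-1}\le\frac1w\Big(1+\frac1{\log w}\Big)\le\frac1w\Big(1+\frac{s}{5(J+1)}\Big).$$
Tilting the law of $J$ by $1/w$ gives $\mathrm{Bin}(s,\zeta)$ with $\zeta=1/(1+e^{10/s})$. Under this law, the mean of $1/(J+1)$ is at most $1/((s+1)\zeta)$. So (13) yields
$$\sigma\le\frac{0.0442}2\Big(1+\frac{1+e^{5/3}}5+e\Big)<\frac19.$$
Thus $4\sigma<1/2=g$, and $q=p_{\nu\otimes\pi_0}$ is a trap in dimension $2^m-2$.

*Item 1.* We have $n\mu_*\ge\mu_*/\max\mu=e^{-10}$ and $b-\sigma-1/n\ge1/3$. By Proposition 5(b), and Pinsker's inequality applied to each of the last $k-m$ bits,
$$\mathcal L(q)=\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\pi_\rho\|\pi_0)\ge\frac{e^{-10}}3+(k-m)\frac{\rho^2}2.$$
We may take $c=\rho^2/2$.

*Item 2.* The loss of the uniform predictor minus $\mathcal L(q)$ equals $\mathrm{KL}(\mu\|\mathrm{unif})-\mathrm{KL}(\mu\|\nu)$. This is at most $\sum_{j\le m}\beta_j^2\le\frac14+\frac{25}6<5$.

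*Item 3.* By Proposition 5(a),
$$\tfrac14<\tfrac12-\tfrac29\le\lambda_S\le\tfrac12+\tfrac56+\tfrac29<\tfrac94.$$
The embeddings (7) therefore have the stated property. ∎

### Proof of Proposition 4

Fix functions $a:\mathcal X\to\mathbb R$ and $b:\mathcal Y\to\mathbb R$, a unit vector $v$, and $\kappa>0$. Consider the path
$$s\mapsto\big(e_x+s\kappa a(x)v,\ u_y+s\kappa^{-1}b(y)v\big).$$
The second derivative of the loss at $s=0$ is nonnegative, which reads
$$2(\mathbb E_p-\mathbb E_q)[a(x)b(y)]\le\mathbb E_x\operatorname{Var}_{y\sim q(\cdot|x)}\big(\kappa a(x)\,v^\top u_y+\kappa^{-1}b(y)\,v^\top e_x\big). \tag{15}$$

(i) Suppose $d\ge M-1$. Stationarity in $e_x$ gives $\sum_y(q-p)(y|x)\,u_y=0$. If the $u_y$ are affinely independent, this forces $q=p$. Otherwise their affine span has dimension less than $d$, so we can choose $v$ with $v^\top u_y$ constant in $y$. Letting $\kappa\to\infty$ in (15) gives $(\mathbb E_p-\mathbb E_q)[ab]\le0$ for all $a$ and $b$, and hence $q=p$.

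Suppose instead $d\ge N$. Stationarity in $u_y$ gives $\sum_x(q-p)(y|x)\,e_x=0$. If the $e_x$ are linearly independent, this forces $q=p$. Otherwise choose $v$ orthogonal to all of them and let $\kappa\to0$ in (15).

(ii) Let $E=\max_x\|e_x\|$ and $U=\max_y\|u_y\|$, and assume $|a|,|b|\le1$. Bound the variance in (15) by the second moment, and sum over $v$ in an orthonormal basis. This gives
$$2d\,(\mathbb E_p-\mathbb E_q)[ab]\le(\kappa U+\kappa^{-1}E)^2.$$
Taking the infimum over $\kappa$, we get $(\mathbb E_p-\mathbb E_q)[ab]\le2EU/d$.

Stationarity under rescaling of $e$ gives $(\mathbb E_p-\mathbb E_q)[u_y^\top e_x]=0$. Functions of $x$ alone have the same mean under $p$ and $q$, so $(\mathbb E_p-\mathbb E_q)[\log q]=0$. For any decomposition (3), it follows that
$$\mathcal L(q)\le(\mathbb E_p-\mathbb E_q)[\log p-\log q]=\sum_i\gamma_i\,(\mathbb E_p-\mathbb E_q)[a_ib_i]\le\frac{2EU}d\sum_i\gamma_i.$$
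Taking the infimum over decompositions ends the proof. ∎
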